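# The Price of Ignoring Transfers in Line Planning with Integer Frequencies

Claude

*Autonomous unpublished manuscript*

## Abstract

Compact models for line planning compare passenger flow and vehicle capacity edge by edge, and therefore do not see transfers. We determine how much this hides when the network is undirected and has one mode, every simple path may be a line, frequencies are integers, and there are neither fixed costs nor frequency bounds.

Let $N$ count the nodes, edges, and passengers, and fix $0<\varepsilon\le 1/2$. For symmetric demand, every transfer-blind plan with traveling time $T$ and operating cost $C$ can be converted into a plan of value at most $(1+\varepsilon)(T+2C)$ in which no passenger transfers more than $(\log N)^{O(\log(1/\varepsilon))}$ times. The conversion takes time polynomial in $N$ and the input length. For asymmetric demand, $3$ replaces $2$. For small $\varepsilon$ and large $N$, the number of transfers is optimal up to the constant in the exponent, even on average and even if $2$ is replaced by any larger constant. If the operating cost may grow only by a factor below $7/6$, some networks with $n$ nodes force $\Omega(\sqrt n)$ transfers.

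## 1 Introduction

A *line plan* specifies the routes on which a public transport operator runs vehicles, and how often. The operator pays for these runs, while the passengers pay with traveling time and with changes between lines. Transfers are the awkward part of this trade-off, because counting them requires a model to record which passenger rides which line.

Borndörfer, Grötschel, and Pfetsch [2] dispense with this record. Their passengers form a multicommodity flow, and the lines only have to supply enough total capacity on each edge. This keeps the number of constraints small and makes it practical to generate lines and passenger routes together. They point out that their model is insensitive to transfers, and they leave open whether an expansion that counts them would remain tractable.

We ask what is lost by not counting them. A solution of the compact model may send a passenger to another vehicle at every stop. Is this an artifact that a better choice of lines can repair, or can the optimal value be far below that of every plan with few transfers?

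This article answers the question for integer frequencies and symmetric demand, in an undirected single-mode network without fixed costs, terminal restrictions, or frequency bounds. Let $\beta(N,\varepsilon)$ be the least number such that every transfer-blind plan, with traveling time $T$ and cost $C$ in an instance of size at most $N$, can be replaced by a plan of value at most $(1+\varepsilon)(T+2C)$ with at most $\beta(N,\varepsilon)$ transfers per passenger. We prove
$$\beta(N,\varepsilon)=(\log N)^{\Theta(\log(1/\varepsilon))}$$
for $\varepsilon\le10^{-5}$ and $\log N\ge256\log^2(2/\varepsilon)$. Apart from the factor $1+\varepsilon$, the loss is at most the cost of one additional vehicle run on every served edge. Some loss is unavoidable: with a cost factor below $7/6$, the number of transfers can become polynomial.

The main step is a theorem about graphs with integer edge lengths and arbitrary, unrelated, nonnegative edge costs. There is a family of paths that costs at most $1+\varepsilon$ times as much as the graph itself, such that any two connected nodes are joined by a $(1+\varepsilon)$-shortest walk made of few subpaths of these paths. For fixed $\varepsilon$, "few" means polylogarithmic in the total edge length.

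Section 2 places the results in the literature, and Section 3 fixes the model. Section 4 constructs line plans with few transfers. Section 5 gives the networks that show the bounds to be necessary, and Section 6 lists what remains open.

## 2 Related Work

Schöbel and Scholl [14] model transfers exactly in a change-and-go network, which has a copy of each station for each line serving it. Borndörfer and Karbstein [3] keep the compact routing of [2] and distinguish direct from indirect travelers. Van Lieshout and van Rossum [12] compare these models. They show that the compact ones are relaxations of the exact one, and they find the exact one hard to solve on large instances. Our upper bound is an inequality in the opposite direction, for the case that all simple paths are available as lines. The complexity of planning with all simple paths is studied by Heinrich, Schiewe, and Seebach [9].

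The closest result we know on vehicles and transfers is due to Gupta, Hajiaghayi, Nagarajan, and Ravi [7]. In dial-a-ride, restricting every object to one intermediate drop increases the tour length by at most a polylogarithmic factor. The traveling times of the objects do not enter that objective.

Our methods descend from *hopsets*, introduced by Cohen [4]. These are sets of shortcut edges that allow nearly shortest paths with few hops. Elkin and Neiman [5] and Huang and Pettie [10] obtain near-linear size with $O(k/\varepsilon)^k$ hops, where $k\approx\log\log n$. Abboud, Bodwin, and Pettie [1] prove lower bounds of the form $\Omega(1/(\varepsilon k))^k$, which at near-linear size require $\varepsilon$ to shrink with $n$. Kogan and Parter [11] study hopsets of small total weight. Haeupler, Jiang, Long, Saranurak, and Wang [8] construct shortcuts for flows with stretch $1+\varepsilon$ and with $n^{o(1)}$ hops and congestion.

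These results do not give ours. A line pays for every edge of its route, and we can afford to pay for the network essentially once, over all distance scales together. This is possible only because passengers may board a line at intermediate stops, so that one line serves many scales.

We borrow three ideas. The jump from the first to the last dense point of a path, with doubly exponential density thresholds, comes from near-additive spanners and hopsets [4, 6, 15]. The greedy selection of disjoint balls follows Mettu and Plaxton [13]. The use of strictly convex labels on several nested levels in the lower bound follows [1].

## 3 Line-Planning Model

An instance consists of an undirected network $G=(V,E)$, traveling times $\tau_e>0$ valid in both directions, operating costs $c_e\ge0$, an integer vehicle capacity $\kappa\ge1$, and integer demands $d_{st}\ge0$ for $s\ne t$. It has *size at most* $N$ if $N\ge4$ and $|V|+|E|+\sum d_{st}\le N$. The demand is *symmetric* if $d_{st}=d_{ts}$ throughout. Logarithms have base $2$.

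Every simple path $\ell$ is a *line*, with cost $c_\ell=\sum_{e\in\ell}c_e$. At frequency $f_\ell$ it carries $\kappa f_\ell$ passengers in each direction. Let $\mathcal P_{st}$ be the set of directed $(s,t)$-paths, $\mathcal P_a$ the set of paths using arc $a$, and $e(a)$ the edge underlying $a$. We use the following version of the model in [2].

$$
\begin{aligned}
\text{(LPP)}\qquad \min\ \ &\boldsymbol\tau^{\mathrm T}\boldsymbol y+\boldsymbol c^{\mathrm T}\boldsymbol f\\
\boldsymbol y(\mathcal P_{st})&=d_{st}&&\forall\,(s,t)&&\text{(i)}\\
\boldsymbol y(\mathcal P_a)&\le\kappa\sum_{\ell\ni e(a)}f_\ell&&\forall\,a&&\text{(ii)}\\
\boldsymbol y\ge0,\quad f_\ell&\in\mathbb Z_+&&\forall\,\ell.&&\text{(iii)}
\end{aligned}
$$

A feasible solution is a *transfer-blind plan*. We write $T=\boldsymbol\tau^{\mathrm T}\boldsymbol y$ and $C=\boldsymbol c^{\mathrm T}\boldsymbol f$. Let $f_e$ be the total frequency on edge $e$, and $E^+=\{e:f_e>0\}$. Integrality gives $c(E^+)\le C$.

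A *transfer-aware plan* also has integer frequencies. It gives each passenger a walk that is divided into *rides*, each along a subpath of one line. No line $\ell$ may carry more than $\kappa f_\ell$ passengers on an arc. A *transfer* occurs between consecutive rides. We denote the traveling time and cost of such a plan by $T'$ and $C'$; its *value* is $T'+C'$.

Three aspects of the model deserve comment.

**Objective:** A weight between time and cost can be absorbed into $\boldsymbol c$. None of our transfer bounds depends on it.

**Frequencies:** The model in [2] has continuous frequencies, as an approximation to the discrete ones used in practice. Without fixed costs, this would make our question trivial, since every passenger path could have a line of its own.

**Omitted constraints:** The model in [2] also has several modes, terminals, fixed costs, and frequency bounds. Proposition 5.2 shows that frequency bounds cannot be preserved exactly. Corollaries 4.1 and 4.2 recover the last three features in weaker forms.

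## 4 Corridor Generation

We first choose paths, called *corridors*, along which passengers can travel with few changes. Then we cover each corridor by lines. The second step wastes at most one vehicle run per corridor edge, so the corridors must be cheap in total.

In Sections 4.1–4.3, $G$ is a connected graph with at most $U$ edges, all of length one, where $U\ge4$ is a power of two. The edges have weights $w_e\ge1$ with total $W\le2U$. Let
$$\mathcal S=\{1,2,4,\dots,2U\},\qquad L=|\mathcal S|=\log U+2.$$
Let $\mu(v,r)$ be the weight of the edges with both ends within distance $r$ of $v$.

Number the edges, and break ties between shortest paths by minimizing the sum of $2^{-i}$ over their edge numbers $i$. We call the resulting unique paths *geodesics*. Subpaths of geodesics are geodesics, and two geodesics that meet intersect in a common subpath.

Fix $0<\varepsilon\le1/2$. Table 1 lists the parameters, where $\alpha$ is a sufficiently large absolute constant. Since $q=O(1/\varepsilon)$ and $k=O(\log L)$, each of $Z$, $K$, and $(4q)^{3k}$ is $L^{O(\log(1/\varepsilon))}$.

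Table 1: Parameters of the construction.

| Symbol | Value |
|---|---|
| $p$ | least power of two $\ge256/\varepsilon$ |
| $q$ | $32p$ |
| $k$ | least integer with $(15/14)^k\ge L+1$ |
| $Z$ | $(2q)^{3k+1}$ |
| $g$ | least power of two $\ge\alpha k^2L^4Z/\varepsilon$ |
| $K$ | $g^7$ |

An *itinerary* is a walk cut into paths, called *pieces*. Each piece is either a subpath of a corridor or is marked as a *gap*. The *defect* is the total weight of the gaps, so an itinerary of defect less than one has no gaps. To *buy* an itinerary means to declare its gaps to be new corridors. This adds corridors of total weight equal to the defect and makes the itinerary gap-free.

### 4.1 Hubs and Trunks

Where the graph has much weight nearby, we concentrate traffic at hubs.

**Proposition 4.1.** *For every $x>0$ there is a set $H_x\subseteq V$ of hubs such that, for all $v$ and $r$:*

(a) *$|H_x|\le W/x$;*

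(b) *if $\operatorname{dist}(v,H_x)>2r$, then $\mu(v,r)\le x$;*

(c) *at most $\max\{1,\mu(v,3r)/x\}$ nodes of $H_x$ lie within distance $r$ of $v$.*

*Proof.* Let $R(v)$ be the least radius with $\mu(v,R(v))>x$. If $x\ge W$, there is none, and we take $H_x=\emptyset$. Otherwise, scan the nodes by nondecreasing $R(v)$. Select $v$ if its ball of radius $R(v)$ is disjoint from the balls of the nodes already selected.

The selected balls are disjoint and each has weight greater than $x$, which gives (a). The ball of any node $v$ meets a selected ball of radius at most $R(v)$, which gives (b). Finally, suppose that two or more hubs lie within distance $r$ of $v$. Each has radius less than $2r$, because its ball contains no other hub. All their balls therefore lie within distance $3r$ of $v$, which gives (c). □

Where there is little weight nearby, one partition of the edges will serve all scales. For $r,M\in\mathcal S$, call a geodesic *$(r,M)$-thin* if it has at most $r$ edges and $\mu(v,2r)\le M$ for all its nodes $v$.

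**Proposition 4.2.** *The edges can be partitioned into corridors, called trunks, such that every $(r,M)$-thin geodesic can be cut into an itinerary with at most $2KL^2$ pieces and defect at most $M/K$.*

*Proof.* Treat each pair $(r,M)$ separately. As long as some $(r,M)$-thin geodesic has weight greater than $M/K$ outside the geodesics already accepted for this pair, accept it.

A path $Q$ with at most $r$ edges meets fewer than $K$ geodesics accepted for $(r,M)$. Indeed, suppose that it meets one at a node $v$. Then all those that meet $Q$ lie within distance $2r$ of $v$. Each contributed new weight greater than $M/K$, while $\mu(v,2r)\le M$.

List all accepted geodesics by nonincreasing $r$, and assign each edge to the first one containing it. The trunks are the maximal subpaths of an accepted geodesic whose edges are assigned to it, together with the unassigned single edges.

Let $P$ be $(r,M)$-thin. It meets fewer than $KL^2$ geodesics accepted for pairs $(r',M')$ with $r'\ge r$. Cut $P$ at the ends of its intersections with them, obtaining at most $2KL^2$ pieces. All edges of a piece lie on the same set of these geodesics. If the set is nonempty, the edges are all assigned to its first member, so the piece lies in a trunk. Mark the other pieces as gaps. They share no edge with the geodesics accepted for $(r,M)$, so their total weight is at most $M/K$. □

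From now on the trunks are corridors. In particular, any walk is a gap-free itinerary when cut into single edges.

### 4.2 Access to Hubs

A passenger near a hub must be able to reach one with few changes.

**Proposition 4.3.** *There is a number $A=O(KL^4)$, with $A\ge2KL^2$, for which the following holds after buying itineraries of total defect $O(L^4W/K)$. Let $x\le2U$ be a power of two, possibly less than one, and let $\rho\in\mathcal S$. Every node $v$ with $\operatorname{dist}(v,H_x)\le\rho$ has a gap-free itinerary to a node of $H_x$ of length at most $2\rho$ with at most $A$ pieces.*

*Proof.* If $x<1$, Proposition 4.1(b) gives $\operatorname{dist}(v,H_x)\le2$. In this case, and whenever $\rho<16L$, use a shortest path cut into single edges.

Otherwise, fix $x$ and $\rho$, and let $h\ge8$ be the largest power of two not exceeding $\rho/(2L)$. For $z\in\mathcal S$ with $z\le x$ and a node $u$ with $\operatorname{dist}(u,H_x)\le2\rho$, define a walk $I_z(u)$. Follow a geodesic from $u$ toward a nearest node of $H_x$. Stop on arrival, unless you first come within distance $h$ of $H_z$. In that event, continue from there along a geodesic to a nearest node of $H_z$.

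The length of $I_z(u)$ plus the distance of its end from $H_x$ is at most
$$\operatorname{dist}(u,H_x)+2h.\tag{1}$$

If the first part of this walk has an edge, all its nodes are at distance at least $h$ from $H_z$. By Proposition 4.1(b), it splits into $O(\rho/h)=O(L)$ geodesics that are $(h/8,z)$-thin.

On the second part, suppose that the remaining distance to $H_z$ is $\Delta\ge6$. Take the next $r$ edges, where $r$ is the largest power of two not exceeding $\Delta/6$. Their nodes are at distance at least $5r$ from $H_z$, so they form an $(r,z)$-thin geodesic. The remaining distance drops by at least a twelfth. After $O(L)$ repetitions, at most five edges are left, and we take them singly.

Proposition 4.2 now makes $I_z(u)$ an itinerary with $O(KL^3)$ pieces and defect $O(Lz/K)$. For $z=1$ the defect is less than one.

For every $z\in\mathcal S$ with $z<x$, buy $I_{2z}(u)$ for all $u\in H_z$ within distance $2\rho$ of $H_x$. By Proposition 4.1(a), this has total defect $O(LW/K)$ for each of the at most $L^3$ triples $(x,\rho,z)$.

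Starting at $v$, use $I_1,I_2,I_4,\dots$ in succession until $H_x$ is reached. This takes at most $L$ itineraries. By (1), the length traveled plus the remaining distance to $H_x$ never exceeds $\rho+2hL\le2\rho$. Thus all itineraries used are defined and gap-free. □

We fix one such *access itinerary* for each admissible triple $(v,x,\rho)$.

### 4.3 Links between Hubs

Trunks leave a defect of $M/K$ in a neighborhood of weight $M$. We will improve the denominator repeatedly until no gap remains. The budget comes from counting hub pairs. If the relevant neighborhoods have weight at most $M$, there are at most $(W/x)(M/x)$ nearby pairs in $H_x$. For each pair we can therefore buy one itinerary whose defect is somewhat below $x^2/M$.

**Proposition 4.4.** *The trunks can be supplemented by corridors of total weight at most $\varepsilon U$ such that the ends of every geodesic $P$ are joined by a gap-free itinerary of length at most $(1+\varepsilon)|P|$ with $L^{O(\log(1/\varepsilon))}$ pieces.*

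*Proof.* Make the purchases of Proposition 4.3. Every geodesic splits into at most $L$ geodesics whose lengths are powers of two. Those shorter than $Z$ can be cut into single edges. It remains to treat geodesics of length $D$, for each power of two $D$ with $Z\le D\le U$.

Put $r_d=D/q^d$ and $r_*=D/Z$. Set $K_0=K$. For $1\le i\le k$, let $g_i$ be the largest power of two with $g_i^7\le K_{i-1}$, and set $K_i=g_iK_{i-1}$. Then $g_i\ge g$ and $\log K_i\ge\frac{15}{14}\log K_{i-1}$. Hence
$$K_k\ge K^{L+1}>2UZ.\tag{2}$$

*Tasks.* A *task* $(P,d,M,i)$ consists of a geodesic $P$ with between $1$ and $r_d$ edges, a number $M\in\mathcal S$, and a level $0\le i\le k$, such that
$$\mu(v,7r_d)\le M\qquad\text{for all nodes }v\text{ of }P.\tag{3}$$
We call $d$ its depth. Every geodesic $P$ of length $D$ gives a root task $(P,0,2U,k)$.

A task of level $0$ has no children. A task of level $i\ge1$ is expanded as follows, with $r=r_{d+1}$. Subpaths without edges are ignored. To *chop* a path means to cut it into as few subpaths of at most $r$ edges as possible.

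1. Take the subpath of $P$ from its first to its last node within distance $2r_*$ of $H_{M/g_i^3}$. This is a *link of type I*. Chop it into *inner* children $(\cdot,d+1,M,i-1)$.

2. The rest of $P$ consists of at most two subpaths. In each, take the subpath $Q$ from its first to its last node within distance $16r$ of $H_{M/g_i}$. If $|Q|\ge pr$ or $d\ge2k$, then $Q$ is a *link of type II* and has no children. Otherwise, chop $Q$ into *stalling* children $(\cdot,d+1,M,i)$.

3. Chop the remaining subpaths into children $(\cdot,d+1,M/g_i,i-1)$.

Children from Steps 1 and 2 inherit (3). All nodes of a child from Step 3 are at distance at least $16r$ from $H_{M/g_i}$. Proposition 4.1(b) gives (3) for this child, and in particular $M/g_i\ge1$.

A task has at most $q+7\le2q$ children. At most $q$ of them are inner and at most $2p$ are stalling. From depth $2k$ onward every step lowers the level. Thus all depths are at most $3k$, and every $r_d$ that occurs is a power of two with $r_d\ge r_*\ge1$.

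A link $Q$ of type II has small weight. Cut it into at most $Z$ subpaths with at most $r_*$ edges each. By Step 1, each contains a node farther than $2r_*$ from $H_{M/g_i^3}$. Proposition 4.1(b) yields
$$w(Q)\le ZM/g_i^3.\tag{4}$$

*Itineraries.* We construct itineraries for the tasks of all roots simultaneously, in order of decreasing depth. At level $0$, the path is $(r_d,M)$-thin and we use Proposition 4.2.

Consider a link from $u$ to $v$ in a task of level $i\ge1$. Put
$$(x,\rho)=\begin{cases}(M/g_i^3,\ 2r_*)&\text{for type I},\\ (M/g_i,\ 16r)&\text{for type II}.\end{cases}$$
Access itineraries lead from $u$ and $v$ to hubs $a,b\in H_x$. The link makes an *offer*, which is an itinerary from $a$ to $b$ in three parts:

- the reversed access itinerary from $a$ to $u$;
- the itineraries of the inner children for type I, or the link itself as one gap for type II;
- the access itinerary from $v$ to $b$.

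The *key* of the offer is $(D,d,M,i,\text{type},a,b)$. For every key that occurs, buy one shortest offer.

The itinerary of a task uses the itineraries of its non-inner children. It replaces each link by access from $u$ to $a$, the itinerary bought for the key, and reversed access from $b$ to $v$.

*Defect and pieces.* We claim that the itinerary of a task has
$$\text{defect at most }(2q)^{3k-d}M/K_i\quad\text{and at most }(4q)^{3k-d}A\text{ pieces}.\tag{5}$$
At level $0$ this follows from Proposition 4.2. At higher levels, gaps come only from non-inner children. The defect bound follows by induction, because $(M/g_i)/K_{i-1}=M/K_i$.

Let $t\ge A$ be the bound on the number of pieces at depth $d+1$. We use at most $2q$ itineraries of children directly, and at most $q$ such itineraries within a bought offer of type I. Each of the at most three links uses four access itineraries, and each link of type II uses one further piece. The total is at most $3qt+12A+2\le4qt$. This proves (5).

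By (2) and (5), root itineraries are gap-free. They have $L^{O(\log(1/\varepsilon))}$ pieces.

*Weight of the purchases.* By (5), an offer of type I has defect at most $ZM/K_{i-1}\le ZM/g_i^7$. Together with (4), this shows that an offer of either type has defect at most
$$\frac{Z}{g_i}\cdot\frac{x^2}{M}.$$

Fix $(D,d,M,i,\text{type})$. There are at most $W/x$ choices of $a$. If $a$ occurs, it is within distance $32r\le r_d$ of a node satisfying (3), so $\mu(a,6r_d)\le M$. Every $b$ paired with $a$ is within distance $r_d+64r\le2r_d$ of it. Proposition 4.1(c) leaves at most $M/x$ choices of $b$.

These purchases therefore weigh at most $WZ/g$. There are at most $6k^2L^2$ choices of $(D,d,M,i,\text{type})$. Including access, the total weight is
$$O(L^4W/K)+6k^2L^2WZ/g\le\varepsilon W/2\le\varepsilon U.$$

*Length.* A bought offer is no longer than the link's own offer. Hence the length of a root itinerary exceeds $D$ by at most the sum of $8\rho$ over all links in its task tree. We distinguish three kinds of links.

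There are at most $(2q)^{3k}$ links of type I. They contribute at most $16r_*(2q)^{3k}=8D/q$.

Links of type II are pairwise edge-disjoint, since they have no children. Those with at least $pr$ edges contribute $128r$ each, and thus at most $128D/p$ together.

The shorter links of type II occur only at depths $2k+j$ with $0\le j<k$. On the way from the root to depth $2k$, at least $k$ steps are stalling. The number of tasks at that depth is consequently at most
$$\binom{2k}{k}(2p)^k(2q)^k\le(16pq)^k.$$
Each task has at most two such links. Their contribution is at most
$$\sum_{j=0}^{k-1}(16pq)^k(2q)^j\,\frac{256D}{q^{2k+j+1}}\le\frac{256D}{q}\Big(\frac{32p}{q}\Big)^k=\frac{256D}{q}.$$

Altogether the excess is at most $128D/p+264D/q\le\varepsilon D$. □

We can now return to general lengths and costs.

**Theorem 4.1.** *Let $G$ be an undirected graph with positive integer edge lengths of total at most $U\ge4$ and with edge costs $\boldsymbol c\ge0$. For $0<\varepsilon\le1/2$, there is a family of simple paths of total cost at most $(1+\varepsilon)c(E)$ with the following property. Any two nodes $s,t$ in the same component are joined by a walk of length at most $(1+\varepsilon)\operatorname{dist}(s,t)$ that consists of $(\log U)^{O(\log(1/\varepsilon))}$ subpaths of these paths. The paths and walks can be computed in time polynomial in $U$ and the input length.*

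*Proof.* Treat the components separately, and round $U$ up to a power of two. Subdivide every edge into unit edges, which share its cost equally. Put $w_e=1+Uc_e/c(E)$, or $w_e=1$ if $c(E)=0$. Apply Proposition 4.4. The trunks cost $c(E)$, and the other corridors cost at most $\varepsilon c(E)$.

To undo the subdivision, trim every corridor to the original edges that it contains completely. Add each original edge not contained in a trimmed trunk as a corridor of its own. These edges and the trimmed trunks partition $E$, so the cost bound persists.

Cut an itinerary between original nodes at all its visits to original nodes. Consider a resulting portion with a boundary between pieces in its interior. If the portion returns to its starting node, delete it. Otherwise, replace it by the original edge that it crosses. What remains of each old piece is a subpath of a trimmed corridor. The length does not increase, and the number of pieces at most doubles.

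There are $O(U^2)$ geodesics, and each root has at most $Z\le D\le U$ tasks. All other steps are shortest path computations and greedy selections over polynomially many objects. □

### 4.4 Algorithm

It remains to turn corridors into lines. A *seat request* is a subpath of a corridor on which one seat is needed, in both directions.

**Proposition 4.5.** *Consider seat requests on a corridor with at most $N$ edges, of which $y_e$ contain edge $e$. There are lines within the corridor, with integer frequencies totaling $\lceil y_e/\kappa\rceil$ on each edge, that serve every request with $O(\log N)$ rides.*

*Proof.* Halve the corridor recursively down to single edges. This gives a binary tree of intervals, and every request splits into $O(\log N)$ of them. Let $a_I$ be the number of resulting parts equal to $I$, and put
$$b_I=\sum_{J\supseteq I}a_J,\qquad b_I^-=b_I-a_I.$$
Run the line $I$ at frequency $\lceil b_I/\kappa\rceil-\lceil b_I^-/\kappa\rceil$. On edge $e$, these frequencies telescope to $\lceil y_e/\kappa\rceil$.

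Number the vehicles of $I$ from $\lceil b_I^-/\kappa\rceil+1$ to $\lceil b_I/\kappa\rceil$. Vehicle $j$ contains the seats numbered $\kappa(j-1)+1,\dots,\kappa j$. Give the parts equal to $I$ the seats $b_I^-+1,\dots,b_I$. Each of these seats belongs to a line containing $I$. Two parts that share an edge have nested intervals, and therefore receive different seats. □

The complete algorithm combines time and cost per passenger into one length, computes corridors for that length, and applies Proposition 4.5. Put $\sigma=1$ for symmetric demand and $\sigma=2$ otherwise.

**Theorem 4.2.** *Consider an instance of (LPP) of size at most $N$, a transfer-blind plan, and $1/N\le\varepsilon\le1/2$. In time polynomial in $N$ and the input length, one can compute a transfer-aware plan on $E^+$ with*
$$T'+C'\le(1+\varepsilon)\big(T+\sigma C+c(E^+)\big)\le(1+\varepsilon)\big(T+(\sigma+1)C\big)$$
*in which every passenger follows a single walk with at most $(\log N)^{O(\log(1/\varepsilon))}$ transfers.*

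*Proof.* Assume that there is a passenger, and put $\delta=\varepsilon/3$. Give each edge of $E^+$ the length
$$\lambda_e=\tau_e+\frac{\sigma c_e}{2\kappa}.$$
The given plan sends at most $2\kappa f_e$ passengers across $e$, counting both directions. Hence
$$B:=\sum_{s,t}d_{st}\operatorname{dist}_\lambda(s,t)\le T+\sigma C.$$

Delete the edges with $\lambda_e>B$, which lie on no passenger's shortest path. Round the other lengths up to multiples of $\delta B/N^2$. The total passenger distance increases by at most $\delta B$. Measured in this unit, the total edge length is $O(N^4)$.

Apply Theorem 4.1 with accuracy $\delta$. The corridors cost at most $(1+\delta)c(E^+)$. The passengers' walks have total $\lambda$-length at most $(1+\delta)^2B$.

For symmetric demand, pair each passenger with one traveling in the opposite direction. The two use the same walk in opposite directions and share one seat request per piece. For asymmetric demand, each passenger makes a separate request per piece. In both cases a traversal of $e$ accounts for $\sigma/2$ seats per passenger.

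Apply Proposition 4.5 to every corridor, and use $\lceil y_e/\kappa\rceil\le y_e/\kappa+1$. Traveling time and the cost of the terms $y_e/\kappa$ add up to the total $\lambda$-length. The terms $1$ add up to the cost of the corridors. Thus
$$T'+C'\le(1+\delta)^2B+(1+\delta)c(E^+),$$
which gives the claim. The additional factor $O(\log N)$ in the number of rides is absorbed in the transfer bound. □

For symmetric demand, let $\bar f=C/c(E^+)$ be the cost-weighted average frequency on the served edges. The bound is then $(1+\varepsilon)(T+(1+1/\bar f)C)$, so little is lost on networks with frequent service.

The transfer bound does not depend on $\boldsymbol c$. This allows us to control all edge frequencies at once, in expectation.

**Corollary 4.1.** *In Theorem 4.2, let the demand be symmetric. There is a probability distribution over transfer-aware plans on $E^+$, all obeying the transfer bound, such that*
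$$\mathbb E\,T'\le(1+\varepsilon)T,\qquad \mathbb E\,f'_e\le(1+\varepsilon)(f_e+1)\quad\text{for all }e\in E^+.$$

*Proof.* There are finitely many plans on $E^+$ that obey the transfer bound, do not split passengers, and run no empty vehicle. Suppose that no mixture of them satisfies the inequalities. A separating hyperplane gives $\pi_0,\pi_e\ge0$ such that each of these plans has
$$\pi_0T'+\sum_e\pi_ef'_e>(1+\varepsilon)\Big(\pi_0T+\sum_e\pi_e(f_e+1)\Big).$$
The inequalities are strict and finite in number, so we may assume $\pi_0>0$. This contradicts Theorem 4.2 for the costs $\pi_e/\pi_0$. □

Terminals and a uniform fixed cost per line can be accommodated if lines may be walks, with every traversal of an edge paid for and providing capacity. The resulting lines are very long.

**Corollary 4.2.** *Suppose that lines are walks between prescribed terminals and that the demand is symmetric. For $\varepsilon$ as in Theorem 4.2, every transfer-blind plan yields a transfer-aware plan with no more lines, the same transfer bound, and $T'+C'\le(1+\varepsilon)(T+7C)$.*

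*Proof.* The proof of Theorem 4.2 uses only the edge frequencies of the given plan. Apply it with costs $2\boldsymbol c$. In each component of $E^+$, take one given line and insert a tour around a spanning tree. For every new line, counted with its frequency, insert into this tour a trip along that line and back. Run the resulting walk at frequency one. All rides survive. The given lines and the tree tours add at most $3C$ to the bound $(1+\varepsilon)(T+4C)$. □

## 5 Lower Bounds

This section shows that the number of transfers in Theorem 4.2 has the right form, and that a constant loss in operating cost is necessary. Both results hold even if passengers may be split fractionally. The auxiliary notation is independent of Section 4.

### 5.1 Networks

We construct a layered network in which a passenger must either follow a prescribed path almost everywhere or lose time. The prescribed paths make too many different turns for a cheap line plan to contain them.

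Fix an even $b\ge16$ and integers $k\ge1$, $m\ge2$. Put $\Gamma_0=\{0,\dots,m-1\}$. For $1\le j\le k$, let $\Gamma_j$ be the group of integer $4$-vectors modulo $b|\Gamma_{j-1}|^2$. Identify the elements of $\Gamma_{j-1}$ with $0,\dots,|\Gamma_{j-1}|-1$, and map them into $\Gamma_j$ by
$$\phi_0(a)=(a,a^2,0,0),\qquad\phi_1(a)=(0,0,a,a^2).$$
Sums of $b/2$ such values do not wrap around. Therefore, for $i\in\{0,1\}$,
$$\sum_{u=1}^{b/2}\phi_i(a_u)=\frac b2\,\phi_i(a)\quad\Longrightarrow\quad a_1=\dots=a_{b/2}=a,\tag{6}$$
because the equation gives $\sum_u(a_u-a)^2=0$.

Put $h=b^k$, $s_j=b^{j-1}$, and $\Gamma=\Gamma_1\times\dots\times\Gamma_k$. The network has layers $0,\dots,h$, each a copy of $\Gamma$. *Step* $t$, for $0\le t<h$, leads from layer $t$ to layer $t+1$.

Every step is a *$1$-step*. For $2\le j\le k$, the *$j$-steps* are the odd multiples of $s_j/2$. For $j\ge2$, the $(j+1)$-steps thus lie midway between $j$-steps. This staggering lets us dispense with long connecting edges between levels, as used in [1].

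For $j<k$, cut the sequence of steps immediately before each $(j+1)$-step. The resulting parts are the *$j$-blocks*. All but the first and last are *complete* and contain exactly $b$ $j$-steps. The whole sequence is the only $k$-block, and it is complete as well. Give successive $j$-blocks alternating signs, and successive $j$-steps alternating parities $0,1$.

For each step $t$, state $x=(x_1,\dots,x_k)\in\Gamma$, and *label* $x_0\in\Gamma_0$, there is an undirected edge from $x$ in layer $t$ to $x'$ in layer $t+1$. If $t$ is not a $j$-step, then $x'_j=x_j$. If it is, then
$$x'_j=x_j\pm\phi_i(x_{j-1}),$$
with the parity $i$ of the $j$-step and the sign of its $j$-block. In this case we say that the edge *reads* $x_{j-1}$. For fixed $t$ and $x_0$, the map $x\mapsto x'$ is a bijection.

A *canonical path* starts anywhere in layer $0$ and continues to layer $h$, using one fixed label at all even steps and one fixed label at all odd steps. There are $|\Gamma|m^2$ canonical paths, and every edge lies on $m$ of them. A *turn at layer $\theta$* is a pair of edges from steps $\theta-1$ and $\theta$ that meet in that layer. Every turn lies on exactly one canonical path.

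On a canonical path, the value read at a $j$-step depends only on the parity of that step. This holds for $j=1$ by definition. If it holds for $j<k$, then $x_j$ changes by the same amount over every complete $j$-block, with alternating signs. Its values at successive $(j+1)$-steps therefore alternate, which proves the statement for $j+1$.

### 5.2 Number of Transfers

**Proposition 5.1.** *Let a walk lead from the first to the last node of a canonical path $P$, with $B$ backward edge traversals. Then it makes the turn of $P$ at no fewer than $(1-4/b)h-28b^2B$ layers.*

*Proof.* Call a $j$-step *clean* if all edges of this step used by the walk read the same value of $x_{j-1}$. Call it *correct* if they all read the value read by $P$. We use two facts.

(A) *If a $j$-step $t$ is not clean, there are at least $s_{j-1}/2$ backward traversals at steps within distance $s_j$ of $t$.*

Two successive traversals of step $t$ read different values. One of them is backward, which suffices for $j\le2$. For $j\ge3$, step $t$ does not change $x_{j-1}$. Between the two traversals, the walk must therefore cross a $(j-1)$-step and return. The nearest ones are $t\pm s_{j-1}/2$, which proves (A).

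(B) *Suppose that all $j$-steps of a complete $j$-block are clean. If $j<k$, suppose also that the two $(j+1)$-steps $t<t'$ delimiting the block are correct. Then all $j$-steps of the block are correct.*

For $j=k$, consider the whole walk. For $j<k$, consider the subwalk that begins with the last traversal of step $t$ and ends just before the next traversal of step $t'$. In either case, the walk considered stays in the block, and its initial and final values of $x_j$ agree with those of $P$. It traverses every step of the block once more forward than backward. By cleanness, each $j$-step contributes its increment exactly once to the change of $x_j$. Apply (6) to each parity to obtain (B).

Call $\theta$ *good* if $2s_k\le\theta<h-2s_k$ and, for each $1\le j\le k$, fewer than $s_{j-1}/2$ backward traversals occur within distance $3s_{j+1}$ of $\theta$.

Fix a good $\theta$. We show by descending induction on $j$ that all $j$-steps are correct in every $j$-block meeting $[\theta-2s_j,\theta+2s_j]$. For $j=k$, this follows from (A) and (B), since $s_{k+1}=h$.

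For $j<k$, such a block is delimited by $(j+1)$-steps within distance $2s_j+s_{j+1}\le2s_{j+1}$ of $\theta$. They exist by the range of $\theta$, and they are correct by induction. The $j$-steps of the block are clean by (A) and the goodness of $\theta$. Now (B) completes the induction.

Goodness for $j=1$ excludes backward traversals of steps $\theta-1$ and $\theta$. These steps are thus traversed exactly once, consecutively, and with the labels of $P$.

To identify the node between them, fix $j$ and consider the $j$-block containing $\theta$. Follow the walk from the last traversal of the block's first step, or from the start if $j=k$, up to the traversal of step $\theta$. The initial value of $x_j$ agrees with $P$, and all $j$-steps on the way are correct. Hence $x_j$ agrees with $P$ in layer $\theta$. As this holds for all $j$, the walk makes the turn of $P$.

It remains to count. The range condition excludes $4h/b$ steps. Every other $\theta$ that is not good lies in an interval of at most $7s_{j+1}$ integers containing at least $s_{j+1}/(2b^2)$ backward traversals, for some $j$. A minimal subfamily of these intervals with the same union covers no integer more than twice. Their union therefore has at most $28b^2B$ elements. □

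**Theorem 5.1.** *Let $\gamma\ge1$, $0<\varepsilon\le10^{-5}$, and $\log N\ge256\log^2(\gamma/\varepsilon)$. There is an instance of size at most $N$ with symmetric demand, unit traveling times, and equal edge costs, together with an optimal transfer-blind plan, such that every transfer-aware plan with*
$$T'+C'\le(1+\varepsilon)(T+\gamma C)$$
*has at least $(\log N)^{\log(1/\varepsilon)/48}$ transfers per passenger on average.*

*Proof.* Let $b$ be the largest even integer with $168\varepsilon b^2\le1$, and put $m=\lceil12\gamma\rceil$. Then $b\ge16$, $b\ge\varepsilon^{-1/4}$, and $bm\le\gamma/\varepsilon$.

Introduce one passenger in each direction for every canonical path, and set $\kappa=m$. Run every edge as a line of frequency one. All passengers can travel on their canonical paths, which are shortest paths, and all seats are filled. This plan minimizes both time and cost. Choose the common edge cost so that $\gamma C=\varepsilon T$.

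A plan as in the statement has $T'+C'\le(1+3\varepsilon)T$. Since $T'\ge T$, it satisfies
$$T'\le(1+3\varepsilon)T,\qquad C'\le3\gamma C.$$
Read all walks from layer $0$ to layer $h$. A walk with $B$ backward traversals has length $h+2B$, so the average of $B$ is at most $3\varepsilon h/2$. By Proposition 5.1, passengers make on average at least
$$\tfrac34h-42\varepsilon b^2h\ge h/2$$
turns of their own canonical paths.

The operated lines contain at most $3\gamma|E|=3\gamma h|\Gamma|m$ edges in total, and at most that many turns. Each turn belongs to the canonical path of two of the $2|\Gamma|m^2$ passengers. On average, therefore, at most $3\gamma h/m\le h/4$ turns of a passenger's canonical path lie on an operated line. Every other turn that the passenger makes requires a transfer. The average number of transfers is thus at least $h/4\ge b^{k/2}$.

Finally, $\log|\Gamma_j|=4\log b+8\log|\Gamma_{j-1}|$, so $\log|\Gamma_j|\le8^j\log(bm)$. The size of the instance is at most $4h|\Gamma|m^2$, and its logarithm is at most $2\cdot8^k\log(bm)$. Take the largest $k$ for which this is at most $\log N$. The assumption on $N$ gives $8^k\ge\sqrt{\log N}$, that is, $k\ge\frac16\log\log N$. Consequently
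$$b^{k/2}\ge(\log N)^{(\log b)/12}\ge(\log N)^{\log(1/\varepsilon)/48}.\qquad\square$$

Combining Theorem 4.2 with the case $\gamma=2$ gives the result announced in the introduction.

**Corollary 5.1.** *For $0<\varepsilon\le10^{-5}$ and $\log N\ge256\log^2(2/\varepsilon)$, we have $\beta(N,\varepsilon)=(\log N)^{\Theta(\log(1/\varepsilon))}$.*

### 5.3 Operating Cost

**Proposition 5.2.** *For every $\gamma<7/6$ there are $\delta>0$ and instances with symmetric demand and arbitrarily large numbers $n$ of nodes, each with a transfer-blind plan of cost $C$, such that every transfer-aware plan with $C'\le\gamma C$ has at least $\delta\sqrt n$ transfers per passenger on average.*

*Proof.* Let $G_0$ be the hexagonal lattice on a torus with equal periods. It is cubic and edge-transitive. If it has $n_0$ nodes, its average distance is $\Theta(\sqrt{n_0})$. Replace every edge by a *street* of $2w$ edges of cost one, where $w$ is a large constant. Call the original nodes *junctions*.

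Introduce $3n_0$ passengers for each ordered pair of distinct junctions. Split them evenly among the shortest paths. By symmetry, every street carries the same load $y$ in each direction. The sum of their distances in $G_0$ is $S=3n_0y$, so $y$ is an integer. Add one local passenger in each direction for each edge of each street. With $\kappa=y+1$, frequency one on every edge is feasible and costs $C=3wn_0$.

Consider any transfer-aware plan. The local passengers force it to serve all but at most one edge of every street. Let $t_v$ be the total frequency of the lines passing through junction $v$ from the midpoint of one street to the midpoint of another. As $t_v$ is an integer, the cost on the three half-streets at $v$ is at least
$$\max\{3(w-1),\,2wt_v\}\ge(w-1)(2+t_v).\tag{7}$$

A *passage* is a subwalk from one midpoint to a different one, with no midpoint in between. A passenger traveling between junctions at distance $\Delta$ in $G_0$ makes at least $\Delta-1$ passages. A passage through $v$ without an interior transfer uses a line counted in $t_v$. There are at most $2\kappa t_v$ such passages, and each transfer lies in the interior of at most one passage.

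The total number of passengers is $O(S/\sqrt{n_0})$. If they make fewer than $\delta\sqrt n$ transfers on average, it follows that
$$2\kappa\sum_vt_v\ge S\big(1-o(1)-O(\delta\sqrt w)\big).$$
Summing (7) and using $S=3n_0(\kappa-1)$ gives
$$\frac{C'}{C}\ge\frac{w-1}{w}\Big(\frac76-o(1)-O(\delta\sqrt w)\Big).$$
This exceeds $\gamma$ if we choose $w$ large, then $\delta$ small, and then $n_0$ large. □

The traveling times in these instances can be arbitrarily small, and $N=O(n^3)$. Hence the term $c(E^+)$ in Theorem 4.2 cannot be dropped. Nor can the theorem hold under the hard frequency bounds $f'_e\le f_e$.

## 6 Conclusions

With integer frequencies, all simple paths as lines, and no fixed costs or frequency bounds, ignoring transfers is justified in a precise sense. Polylogarithmically many transfers suffice to come within a constant factor of the transfer-blind optimum. For symmetric demand, the trade-off between accuracy and transfers is determined up to the constant in the exponent. The constants in our construction are large, so it is a worst-case guarantee rather than a planning tool.

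Three questions remain open. The best cost factor compatible with polylogarithmically many transfers lies between $7/6$ and $2$ for symmetric demand, and we do not know its value. We do not know whether one plan can achieve the frequency bounds of Corollary 4.1 up to a constant factor on all edges simultaneously. Finally, terminals and fixed costs are covered here only when lines may repeat nodes.
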